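\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{rmq}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Prob}{\mathcal{M}^1_+}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\radv}{\mathcal{R}_{adv}}
\newcommand{\vrand}{\mathcal{V}_{rand}}
\newcommand{\vfin}{\mathcal{V}_{fin}}
\newcommand{\D}{\mathcal{D}}

\title{Best Responses and the Duality Gap\\ of the Adversarial Examples Game}
\author{Claude}
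\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the zero-sum game between a randomized classifier and a randomized attacker. Meunier et al.\ proved that it has no duality gap when the loss is bounded and upper semi-continuous and the perturbation balls are compact. We bound the gap, for any Borel threat model, by a quantity that vanishes as soon as the attacker has best responses. For bounded losses, this quantity is exactly the largest gap among the regularized versions of the game. The result holds for upper semi-continuous losses on arbitrary Polish spaces and, without any continuity or compactness, for every bounded Borel class of finite VC or fat-shattering dimension. We also give a sharp condition for the existence of an optimal attack. Finally, we show that shift-invariant classes on $\RR^d$ with any bounded Borel loss have no gap when the data have a density.
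\end{abstract}

\section{Introduction}

Small perturbations of the input can make an accurate classifier fail~\cite{biggio,szegedy}. One response is to draw the classifier at random, so that the attacker must fool several models with one perturbation~\cite{pinot,gnecco}. The attacker may then randomize too, and one asks whether the resulting game has a value. If it does, a single attack certifies, up to any precision, that no mixture from the class is more robust than that value.

Meunier et al.~\cite[Theorem~1]{meunier} proved that the value exists for an arbitrary hypothesis class, provided that closed balls are compact and that the loss is bounded and upper semi-continuous in the input. Later work treats the class of all measurable classifiers~\cite{pydi,frank,mot,trillos}, or convex losses under compactness conditions~\cite{shafiee}. These results do not cover restricted classes of discontinuous models, such as trees or quantized networks, and they do not say how large the gap is when it is positive. We address two questions.

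\textbf{Q1:} Which property of the game makes the duality gap vanish?

\textbf{A1:} The existence of best responses is enough. In Section~\ref{sec:nash} we define the \emph{defect} of the game, which is zero when the attacker has a best response to every countable mixture. Our main result, Theorem~\ref{thm:main}, shows that the gap is at most the defect. For bounded losses, the defect equals the supremum of the gap over all regularizers on the classifier. A zero defect is therefore necessary and sufficient for strong duality to hold under every regularizer. It can be checked one data point at a time. In Section~\ref{sec:optimal} we treat the attainment of the optima, and recover the theorem of~\cite{meunier} as a special case.

\textbf{Q2:} For which hypothesis classes is this answer valid?

\textbf{A2:} It requires a reduction to countable subclasses, without which it is false. Theorem~\ref{thm:reduce} provides this reduction for upper semi-continuous losses and for all bounded Borel classes of finite VC or fat-shattering dimension. In the second case no topological assumption remains. Section~\ref{sec:shift} gives a separate argument for shift-invariant classes on $\RR^d$, which needs neither the reduction nor best responses.

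\section{The Adversarial Attack Problem}

\subsection{A Motivating Example}
\label{sec:example}

Put all the data at $x=0$ with label $+1$, let the attacker move this point in $[-1,1]$, and use the $0/1$ loss. We compare two classes $\{\theta_1,\theta_2,\dots\}$. In the first, $\theta_n$ predicts $-1$ exactly on $(0,1/n)$. In the second, it predicts $-1$ exactly on $\{1/k: k\neq n\}$. Neither loss is upper semi-continuous. In both games, moving the point to $1/k$ with $k$ large fools a given mixture with probability close to $1$. In neither game can probability $1$ be reached against a mixture that charges every $\theta_n$.

The two games nevertheless differ. In the first, any randomized attack gives $(0,1/n)$ a mass that tends to $0$, so the duality gap is $1$. This is Wald's larger number game~\cite{wald}. In the second, the uniform attack on $\{1,1/2,\dots,1/k\}$ fools every classifier with probability at least $1-1/k$, so there is no gap. What matters is whether one attack can do nearly as well as it should against \emph{each} member of a mixture, including those of very small weight. The defect will measure this.

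\subsection{General Setting}

The input space $\X$ and the parameter space $\Theta$ are nonempty Polish spaces, the label set $\Y$ is finite, and $\Z=\X\times\Y$. We write $\Prob(\cdot)$ for the Borel probability measures on a space, and $\PP\in\Prob(\Z)$ for the law of the data. A \emph{threat model} is a Borel set $U\subset\Z^2$ containing the diagonal. The attacker may replace $z$ by any point of $U(z):=\{w:(z,w)\in U\}$. The usual choice is $U_\varepsilon(x,y)=\{(x',y):d(x,x')\leq\varepsilon\}$.

\begin{assump}[Loss function]
\label{ass:loss}
The loss $l:\Theta\times\Z\to[0,\infty)$ is Borel, and $\EE_{z\sim\PP}[\sup_{w\in U(z)}l(\theta,w)]<\infty$ for every $\theta\in\Theta$.
\end{assump}

This assumption is in force throughout. It holds for every bounded Borel loss, and in that case $M$ denotes a bound on $l$. We will also use the standard combinatorial notion of capacity.

\begin{definition}[Finite dimension]
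Let $F:A\times B\to\RR$ be bounded and let $a<b$. Points $\beta_1,\dots,\beta_n\in B$ are \emph{shattered at levels $(a,b)$} if, for each $I\subset\{1,\dots,n\}$, some $\alpha\in A$ has $F(\alpha,\beta_i)\geq b$ for $i\in I$ and $F(\alpha,\beta_i)\leq a$ for $i\notin I$. We say that $F$ has \emph{finite dimension} if, for each $a<b$, the shattered sets have bounded size.
\end{definition}

For $F=l$, this says that the fat-shattering dimension is finite at every scale~\cite{abch}. For the $0/1$ loss of a binary class, it says that the VC dimension is finite.

\subsection{Distributional Formulation of the Adversarial Risk}

For a finite measure $\lambda$ on $\Theta$ and $\QQ\in\Prob(\Z)$, put $l(\lambda,\QQ):=\iint l\,d\lambda\,d\QQ$, identifying points with Dirac masses. The adversarial loss at $z$ and the adversarial risk are
\[
\risk_z(\lambda):=\sup_{w\in U(z)}l(\lambda,w),\qquad \radv(\lambda):=\EE_{z\sim\PP}[\risk_z(\lambda)].
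\]
A randomized attack is an element of $\Gamma:=\{\gamma\in\Prob(\Z^2):\Pi_{1\sharp}\gamma=\PP,\ \gamma(U)=1\}$, where $\Pi_{i\sharp}\gamma$ is the $i$-th marginal. The set of adversarial distributions is $\A(\PP):=\{\Pi_{2\sharp}\gamma:\gamma\in\Gamma\}$. For metric balls, the next identity is due to~\cite{meunier}, and to~\cite{pydi} for Borel losses.

\begin{prop}
\label{prop:dro}
For every finite measure $\lambda$ on $\Theta$, $\radv(\lambda)=\sup_{\QQ\in\A(\PP)}l(\lambda,\QQ)$.
\end{prop}

A distribution that attains this supremum is a \emph{best response} to $\lambda$.

\section{Nash Equilibria in the Adversarial Game}
\label{sec:nash}

\subsection{Primal and Dual Formulations of the Game}

The primal and dual values are
\[
\vrand:=\inf_{\mu\in\Prob(\Theta)}\ \sup_{\QQ\in\A(\PP)}l(\mu,\QQ),\qquad
\D:=\sup_{\QQ\in\A(\PP)}\ \inf_{\theta\in\Theta}l(\theta,\QQ).
\]
Allowing mixtures in the last infimum does not change $\D$. Let $\vfin$ be the primal value when $\mu$ must have finite support. Then $\D\leq\vrand\leq\vfin<\infty$. A pair $(\mu,\QQ)$ is a \emph{$\delta$-approximate Nash equilibrium} if $\radv(\mu)\leq\inf_\theta l(\theta,\QQ)+\delta$. Such pairs exist for all $\delta>0$ exactly when $\vrand=\D$.

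A \emph{regularizer} is a bounded Borel function $c:\Theta\to[0,\infty)$. It defines the game with loss $l(\theta,z)+c(\theta)$, whose values we denote by $\vrand^c$ and $\D^c$. Up to normalization, this amounts to adding a data point that cannot be attacked and on which $\theta$ has loss $c(\theta)$.

\subsection{Reduction to Countable Classes}

\begin{definition}
The game is \emph{countably reducible} if the following holds for every $v\in\RR$. If for each countable $\Theta_0\subset\Theta$ some $\QQ\in\A(\PP)$ has $l(\cdot,\QQ)\geq v$ on $\Theta_0$, then some $\QQ\in\A(\PP)$ has $l(\cdot,\QQ)\geq v$ on all of $\Theta$.
\end{definition}

\begin{thm}
\label{thm:reduce}
The game and all its regularized versions are countably reducible in each of these cases:
\begin{enumerate}
\item[(a)] $\Theta$ is countable;
\item[(b)] $l(\theta,\cdot)$ is upper semi-continuous for every $\theta$;
\item[(c)] $l$ is bounded and has finite dimension.
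\end{enumerate}
\end{thm}

None of these conditions involves $\PP$ or $U$. The substantial case is (c). There we construct a Cantor set of attacks such that each classifier has risk below $v$ on only countably many of them, and we mix these attacks with an atomless measure.

\subsection{The Defect of a Mixture}

Let $\mathcal{C}$ be the set of $\mu\in\Prob(\Theta)$ that are carried by a countable set and satisfy $\radv(\mu)<\infty$. The map $\radv$ is convex, positively homogeneous and nondecreasing. For each atom $\theta$ of $\mu\in\mathcal C$, we can therefore define the \emph{marginal risk}
\[
m_\mu(\theta):=\lim_{t\downarrow0}\frac{\radv(\mu)-\radv(\mu-t\delta_\theta)}{t}\ \in[0,\radv(\theta)].
\]

\begin{definition}[Defect]
The defect of $\mu\in\mathcal C$ and the defect of the game are
\[
\Delta(\mu):=\inf_{\QQ\in\A(\PP)}\ \sup_{\theta:\,\mu(\{\theta\})>0}\big(m_\mu(\theta)-l(\theta,\QQ)\big)_+,
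\qquad \Delta:=\sup_{\mu\in\mathcal C}\Delta(\mu).
\]
When $\risk_z(\mu)<\infty$, we write $m_{\mu,z}$ and $\Delta_z(\mu)$ for the same quantities with $\delta_z$ in place of $\PP$.
\end{definition}

In both games of Section~\ref{sec:example}, all marginal risks equal $1$. The first game has defect $1$ and the second has defect $0$.

\begin{prop}
\label{prop:defect}
Let $\mu\in\mathcal C$.
\begin{enumerate}
\item[(i)] If $\QQ_j\in\A(\PP)$ and $l(\mu,\QQ_j)\to\radv(\mu)$, then $\liminf_j l(\theta,\QQ_j)\geq m_\mu(\theta)$ for every atom $\theta$. In particular, $\Delta(\mu)=0$ if $\mu$ has a best response.
\item[(ii)] $\Delta(\mu)\leq\EE_{z\sim\PP}[\Delta_z(\mu)]$.
\item[(iii)] Adding a regularizer does not change $\Delta(\mu)$.
\end{enumerate}
\end{prop}

\subsection{Nash Equilibria from Best Responses}

We can now state the main result.

\begin{thm}
\label{thm:main}
If the game is countably reducible, then
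\begin{equation}
\label{eq:upper}
0\ \leq\ \vrand-\D\ \leq\ \vfin-\D\ \leq\ \Delta\ \leq\ \sup_{\mu\in\mathcal C}\EE_{z\sim\PP}[\Delta_z(\mu)].
\end{equation}
If $l$ is bounded and one of the conditions (a), (b), (c) of Theorem~\ref{thm:reduce} holds, then
\begin{equation}
\label{eq:exact}
\sup_{c\ \mathrm{regularizer}}\big(\vrand^c-\D^c\big)=\Delta .
\end{equation}
\end{thm}

The attack behind~\eqref{eq:upper} is simple to describe. The attacker fixes suitable weights on countably many classifiers, adds independent noise to each weight, and responds to the resulting mixture. The noise makes the averaged risk differentiable in each weight, and Ekeland's principle provides weights at which all these derivatives are at least $\vfin-\delta$.

\begin{corollary}
\label{cor:nash}
Let the game be countably reducible, and assume one of the following:
\begin{enumerate}
\item[(i)] every $\mu\in\mathcal C$ has a best response;
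\item[(ii)] for every $\mu\in\mathcal C$ and $\PP$-almost every $z$, $l(\mu,\cdot)$ attains its supremum on $U(z)$;
\item[(iii)] $l$ is $\{0,1\}$-valued and, for $\PP$-almost every $z$, there are no infinite sequences $\theta_i\in\Theta$ and $w_j\in U(z)$ with $l(\theta_i,w_j)=\mathbf 1_{j\geq i}$.
\end{enumerate}
Then $\D=\vrand=\vfin$. Hence, for every $\delta>0$, there is a $\delta$-approximate Nash equilibrium in which the classifier is a finite mixture.
\end{corollary}

For instance, a Borel binary class of finite Littlestone dimension has finite VC dimension and contains no infinite family of thresholds. By (iii), its $0/1$ game has no gap for any distribution and any threat model. The next statement follows by applying~\eqref{eq:exact} to $\PP$ and to each $\delta_z$, and using the last inequality of~\eqref{eq:upper}.

\begin{corollary}
\label{cor:local}
Let $l$ be bounded and let (a), (b) or (c) hold. The supremum of $\vrand^c-\D^c$ over all regularizers and all distributions equals its supremum over all regularizers and all Dirac distributions.
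\end{corollary}

\begin{rmq}
Countable reducibility cannot be dropped: there is a Borel $0/1$ game with best responses to all mixtures and duality gap $1$ (Appendix~\ref{app:examples}). Note also that~\eqref{eq:exact} concerns the worst regularizer. One particular game may have no gap and a positive defect, for example when a classifier with zero loss is added to the first game of Section~\ref{sec:example}.
\end{rmq}

\section{Finding the Optimal Strategies}
\label{sec:optimal}

Best responses do not guarantee that the dual supremum is attained (Appendix~\ref{app:examples}). Attainment is governed by another condition on single data points.

\begin{definition}
A point $z$ has the \emph{limit property} if, for every sequence $q_j\in\Prob(U(z))$ and every countable $\Theta_0\subset\Theta$, some $q\in\Prob(U(z))$ satisfies $l(\theta,q)\geq\liminf_j l(\theta,q_j)$ for all $\theta\in\Theta_0$.
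\end{definition}

\begin{thm}
\label{thm:attain}
Suppose that the game is countably reducible and that $\PP$-almost every point has the limit property. Then $\D=\vrand=\vfin$ and the dual supremum is attained. If, in addition, $\Theta$ is compact and each $l(\cdot,z)$ is lower semi-continuous, there is an exact Nash equilibrium.

Conversely, let $l$ be bounded. If for $\PP=\delta_z$ every regularized game has no gap and attains its dual supremum, then $z$ has the limit property.
\end{thm}

\begin{rmq}
If $U(z)$ is compact and each $l(\theta,\cdot)$ is upper semi-continuous on it, then $z$ has the limit property: take a weak limit of a subsequence of $(q_j)$. Thus Theorems~\ref{thm:reduce}(b) and~\ref{thm:attain} contain all of~\cite[Theorem~1]{meunier}. The same argument works for any compact metrizable topology on $U(z)$ with the same Borel sets, such as the weak topology on a ball of a separable Hilbert space. This topology may depend on $z$ in an arbitrary way.
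\end{rmq}

\section{Shift-Invariant Classes}
\label{sec:shift}

Let $\X=\RR^d$ with any norm, and mark by a superscript $\varepsilon$ the quantities associated with $U_\varepsilon$. Call the class \emph{shift-invariant} if there is a Borel map $(\theta,u)\mapsto\theta_u$ from $\Theta\times\RR^d$ to $\Theta$ with $l(\theta_u,(x,y))=l(\theta,(x+u,y))$. Examples are decision trees with free thresholds, and networks with arbitrary Borel activations whose first layer is affine with a free bias.

\begin{thm}
\label{thm:shift}
For a shift-invariant class with a bounded Borel loss, and every $\varepsilon>0$,
\[
\sup_{0<r<\varepsilon}\vrand^{r}\ \leq\ \D^\varepsilon\ \leq\ \vrand^\varepsilon .
\]
Consequently $\D^\varepsilon=\vrand^\varepsilon$ for all but countably many $\varepsilon$. If the law of the input has a Lebesgue density, equality holds for every $\varepsilon>0$.
\end{thm}

Without a density, exceptional radii can occur (Appendix~\ref{app:examples}).

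\section{Related Work and Discussions}

\textbf{Adversarial Classification.} The game, its distributional form and the theorem that we extend come from~\cite{meunier}, where duality follows from Fan's theorem~\cite{fan} and the compactness of $\A(\PP)$. Minimax theorems for the class of all measurable classifiers appear in~\cite{pydi,frank} for two labels and in~\cite{mot,trillos} for several. They use optimal transport formulations that are specific to this class. Shafiee et al.~\cite{shafiee} allow unbounded losses and general transport costs in $\RR^d$, assuming convexity in $\theta$, semi-continuity, and compactness on one side.

\textbf{Game Theory.} Infinite games need not have a value~\cite{wald,sionwolfe}. One can restore equilibria with finitely additive strategies~\cite{khan}, whereas all our strategies are ordinary probability measures. Hanneke, Livni and Moran~\cite{hlm}, and then Holzman~\cite{holzman} in full generality, showed that the larger number game is the only obstruction to the minimax theorem in win-lose games. In our setting these are games with one data point. Corollary~\ref{cor:nash}(iii) uses their result and extends it to arbitrary distributions. Holzman's proof approximates limit strategies uniformly by mixed ones, which is a precursor of the defect.

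Deriving a minimax theorem from the attainment of suprema is an idea of Simons~\cite{simons}, continued in~\cite{ruiz}. The theorem of~\cite{simons} asks every continuous linear functional to attain its supremum. For bounded loss profiles with the uniform norm, this means responding to all finitely additive signed mixtures, while we only use countable probability mixtures. Our noise is that of ``follow the perturbed leader''~\cite{kalai}, and differentiating almost everywhere on an infinite cube goes back to Mankiewicz~\cite{mankiewicz}.

\textbf{Descriptive Set Theory.} Two special cases of Theorem~\ref{thm:reduce}(c), with one data point, follow from classical results: complements of the classes of a Borel equivalence relation~\cite{silver}, and thresholds of a Borel linear order~\cite{harrington}. Our proof borrows two devices from this area. Baire category on sequences from a large discrete set is used as in Friedman's Borel diagonalization~\cite{friedman}. The counting argument of Lemma~\ref{lem:universal} is a topological form of an idea of Stern~\cite{stern}. This proof is not effective, and we make no claim about computing the attack that it produces.

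\appendix
\section*{Supplementary material}

\section{Notations}

Put $f(\theta,\gamma):=l(\theta,\Pi_{2\sharp}\gamma)$. The integral of a nonnegative Borel function is jointly Borel in the measure and in any parameter~\cite[17.25]{kechris}. Hence $\Gamma$ is a standard Borel space, $f$ is Borel, and $\{(z,q)\in\Z\times\Prob(\Z):q(U(z))=1\}$ is Borel. We give $\Gamma$ a Polish topology with the same Borel sets. For $\pi\in\Prob(\Gamma)$, the mixture $\bar\gamma=\int\gamma\,d\pi$ lies in $\Gamma$ and $f(\theta,\bar\gamma)=\int f(\theta,\cdot)\,d\pi$. By disintegration, attacks correspond to Borel kernels $\kappa$ with $\kappa(z)\in\Prob(U(z))$ almost everywhere.

A map from a topological space to a Polish space is \emph{Baire measurable} if preimages of Borel sets have the Baire property. A map between Polish spaces is \emph{analytically measurable} if it is measurable for the $\sigma$-algebra generated by the analytic sets. Recall the cardinals $\beth_0=\aleph_0$ and $\beth_{\alpha+1}=2^{\beth_\alpha}$, with suprema at limit ordinals.

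Fix a discrete set $\Lambda$ of cardinality $\beth_{\omega_1}$ and let $T:=\Lambda^{\NN}$. This space is completely metrizable, so its nonempty open sets are not meager. The spaces $T^k$ and $T^\NN$ are homeomorphic to $T$. For a finite word $p$ over $\Lambda$, concatenation $t\mapsto pt$ is a homeomorphism from $T$ onto a \emph{cylinder}, and the cylinders form a base. For a map $h$ on $T$, we write $h_p(t):=h(pt)$.

\section{Useful Lemmas}

The first three lemmas are classical.

\begin{lemma}[Jankov--von Neumann, Lusin; {\cite[18.1, 21.10]{kechris}}]
\label{lem:select}
Let $S,S'$ be Polish and $E\subset S\times S'$ be Borel. There is an analytically measurable $\sigma:S\to S'$ with $(s,\sigma(s))\in E$ whenever the section $E_s$ is nonempty. The supremum and the infimum over $E_s$ of a Borel function on $E$ are analytically measurable in $s$. For any Borel probability on $S$, an analytically measurable map agrees almost everywhere with a Borel map.
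\end{lemma}

\begin{lemma}[Ekeland~\cite{ekeland}]
\label{lem:ekeland}
Let $(S,d)$ be a complete metric space and let $G:S\to[0,\infty]$ be lower semi-continuous and not identically infinite. For each $\delta>0$ there is $s$ with $G(s)<\infty$ and $G(s')\geq G(s)-\delta\,d(s,s')$ for all $s'$.
\end{lemma}

\begin{lemma}[Baire category on $T$ and its powers]
\label{lem:baire}
\leavevmode
\begin{enumerate}
\item[(i)] A set with the Baire property is either meager or comeager in a nonempty basic open set. Preimages of meager sets under continuous open maps are meager.
\item[(ii)] Countable products of Baire measurable maps are Baire measurable. If $h$ is Baire measurable and $\sigma$ is analytically measurable, then $\sigma\circ h$ is Baire measurable. A Baire measurable map has a continuous restriction to some comeager set.
\item[(iii)] Given countably many meager sets $N_i\subset T^{k_i}$, there is a Cantor set $K\subset T$ such that no tuple of distinct points of $K$ lies in any $N_i$.
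\end{enumerate}
\end{lemma}

These facts do not require the domain to be separable. For (i) and (ii), see~\cite[8.26, 8.38, 29.14]{kechris}; composition is allowed because the Souslin operation preserves the Baire property. Item (iii) is Mycielski's theorem~\cite{mycielski}. To obtain $K$, build a binary tree of cylinders, disjoint at each level. At level $n$, shrink them so that all products of distinct cylinders avoid the first $n$ of the nowhere dense sets that make up the $N_i$.

\begin{lemma}
\label{lem:dim}
A function has finite dimension if and only if its transpose does. If $l$ is bounded and has finite dimension, then so does $F(\theta,\gamma):=f(\theta,\gamma)+c(\theta)$, for every regularizer $c$.
\end{lemma}

\begin{proof}
The first claim is Assouad's argument~\cite{assouad}. Suppose that $2^n$ points $\beta_I$, indexed by $I\subset\{1,\dots,n\}$, are shattered. Choose $\alpha_i$ to cut out $\{\beta_I:i\in I\}$. Then $\alpha_1,\dots,\alpha_n$ are shattered for the transpose, at the same levels.

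It follows that the functions $l(\cdot,z)$, $z\in\Z$, have finite fat-shattering dimension at every scale $\eta$. Indeed, in a set that is fat-shattered with margin $\eta$, a fixed fraction of the witness levels lie in one interval $[k\eta,(k+1)\eta)$, and the corresponding points are shattered at levels $(k\eta,(k+1)\eta)$. By the covering bound of~\cite[Section~3]{abch}, for each $\eta>0$ there is $C$ with the following property. For all $n\geq2$ and all $\theta_1,\dots,\theta_n$, the set $\{(l(\theta_i,z))_{i\leq n}:z\in\Z\}$ has an $\eta$-net in $[0,M]^n$, for the supremum norm, of size at most $\exp(C\log^2n)$. For uniform signs $s\in\{\pm1\}^n$, Massart's lemma~\cite[Lemma~26.8]{ssbd} then gives
\[
\EE_s\sup_{z}\sum_i s_i\,l(\theta_i,z)\leq\eta n+M\sqrt{2Cn}\,\log n .
\]
Suppose that there are attacks $\gamma_s$ with $F(\theta_i,\gamma_s)\geq b$ when $s_i=1$, and $F(\theta_i,\gamma_s)\leq a$ when $s_i=-1$. Since $\EE_s[s_ic(\theta_i)]=0$,
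\[
\frac{n(b-a)}2\leq\EE_s\sum_is_iF(\theta_i,\gamma_s)=\EE_s\sum_is_if(\theta_i,\gamma_s)\leq\EE_s\sup_z\sum_is_i\,l(\theta_i,z).
\]
Taking $\eta=(b-a)/4$ bounds $n$.
\end{proof}

For $E\subset\Theta\times\Gamma$ and maps $h:T\to\Theta$, $g:T\to\Gamma$, put $E[h,g]:=\{(u,t)\in T^2:(h(u),g(t))\in E\}$. This set has the Baire property when $E$ is Borel and $h,g$ are Baire measurable.

\begin{lemma}[A universal family of classifiers]
\label{lem:universal}
For each Borel $E\subset\Theta\times\Gamma$ there is a Baire measurable $h^*:T\to\Theta$ with the following property. If $g:T\to\Gamma$ is Baire measurable and $E[h^*,g]$ is meager, then $E[h,g]$ is meager for every Baire measurable $h:T\to\Theta$.
\end{lemma}

\begin{proof}
All maps in this proof are Baire measurable. Write $h\sim_Eh'$ if, for every $g$, the sets $E[h,g]$ and $E[h',g]$ are both meager or both nonmeager. Call a Borel set $E$ \emph{tame} if $\sim_E$ has at most $\beth_\alpha$ classes for some countable ordinal $\alpha$. We first show that all Borel sets are tame.

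If $E=A\times B$, then $E[h,g]$ is nonmeager exactly when both $h^{-1}(A)$ and $g^{-1}(B)$ are, by Lemma~\ref{lem:baire}(i). So there are at most two classes.

Next let $E$ be the union of the complements of tame sets $E_n$, $n\in\NN$. Choose a countable $\alpha$ that works for all the $E_n$. By Lemma~\ref{lem:baire}(i), $E[h,g]$ is nonmeager if and only if $E_n[h_p,g_{p'}]$ is meager for some $n$ and some words $p,p'$. The $\sim_E$-class of $h$ is therefore determined by
\[
\big\{(n,\ \text{the $\sim_{E_n}$-class of }h_p):n\in\NN,\ p\text{ a word}\big\}.
\]
This is a subset of a fixed set of cardinality at most $\beth_\alpha$, so $\sim_E$ has at most $\beth_{\alpha+1}$ classes. Taking all $E_n$ equal shows that tame sets are closed under complements, and then also under countable unions. Since they include the Borel rectangles, they include all Borel sets.

We can thus choose a family $(h^a)_{a\in\Lambda}$ that meets every $\sim_E$-class. Define $h^*(at):=h^a(t)$. The cylinders of length one partition $T$ into open sets. A set that is nowhere dense in each of them is nowhere dense, and so the same holds for meager sets. Hence $h^*$ is Baire measurable. If $E[h^*,g]$ is meager, then so is each $E[h^a,g]$, and therefore each $E[h,g]$.
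\end{proof}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:dro}}

\begin{proof}
By Lemma~\ref{lem:select}, $z\mapsto\risk_z(\lambda)$ agrees almost everywhere with a Borel function. For $\gamma\in\Gamma$, we have $l(\lambda,w)\leq\risk_z(\lambda)$ for $\gamma$-almost every $(z,w)$, which gives one inequality. For the other, Lemma~\ref{lem:select} gives Borel maps $w_k$ such that, almost everywhere, $w_k(z)\in U(z)$ and $l(\lambda,w_k(z))\geq\min(\risk_z(\lambda),k)-1/k$. Integrate and let $k\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reduce}}

\begin{proof}
Case (a) is immediate.

\emph{Case (b).} A regularized loss is still upper semi-continuous, so we may take $c=0$. For each $k$, the map $\QQ\mapsto\int\min(l(\theta,\cdot),k)\,d\QQ$ is upper semi-continuous for the weak topology. On $\A(\PP)$ it differs from $l(\theta,\QQ)$ by at most $\EE_{z\sim\PP}[(\risk_z(\theta)-k)_+]$, which tends to $0$. Hence the sets $\{\QQ\in\A(\PP):l(\theta,\QQ)<v\}$ are open in the separable metrizable space $\A(\PP)$. If they cover it, countably many of them do. This is the contrapositive of countable reducibility.

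\emph{Case (c).} Let $F=f+c$. By Lemma~\ref{lem:dim}, $F$ and its transpose have finite dimension. Fix $v$, and assume that for each sequence $(\theta_i)\in\Theta^\NN$ some $\gamma$ has $F(\theta_i,\gamma)\geq v$ for all $i$. By Lemma~\ref{lem:select}, such a $\gamma$ is given by an analytically measurable map $\sigma:\Theta^\NN\to\Gamma$. Let $E:=\{F<v\}$, take $h^*$ from Lemma~\ref{lem:universal}, and define the Baire measurable map
\[
g:T^\NN\to\Gamma,\qquad g(t_1,t_2,\dots):=\sigma\big(h^*(t_1),h^*(t_2),\dots\big).
\]

\emph{Step 1: $E[h^*,g]$ is meager in $T\times T^\NN$.} Suppose not. Then, for some $\delta>0$, the set
\[
B:=\{(u,t):F(h^*(u),g(t))<v-\delta\}
\]
is comeager in a nonempty open set $O\times W$, where $W=O_1\times\dots\times O_k\times T\times T\times\cdots$. Fix $n$. For $(u_1,\dots,u_n,t)\in O^n\times W$ and $I\subset\{1,\dots,n\}$, let $t^I\in W$ be obtained by inserting $(u_i)_{i\in I}$ into $t$ just after position $k$.

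For $j\notin I$, the map $(u_1,\dots,u_n,t)\mapsto(u_j,t^I)$ only deletes and reorders coordinates. It is thus continuous and open from $O^n\times W$ to $O\times W$. By Lemma~\ref{lem:baire}(i), we can choose one point $(u_1,\dots,u_n,t)$ such that $(u_j,t^I)\in B$ for all $I$ and all $j\notin I$. At this point,
\[
F(h^*(u_j),g(t^I))<v-\delta\quad(j\notin I),\qquad F(h^*(u_i),g(t^I))\geq v\quad(i\in I),
\]
where the second inequality holds because $u_i$ is a term of $t^I$. So $n$ classifiers are shattered by attacks at levels $(v-\delta,v)$. Since $n$ is arbitrary, this contradicts Lemma~\ref{lem:dim}.

\emph{Step 2: a Cantor set of attacks.} Identify $T^\NN$ with $T$, so that $g$ is defined on $T$. By Step~1 and Lemma~\ref{lem:universal}, $E[h,g]$ is meager for every Baire measurable $h$.

For $k\geq1$ and rational $\delta>0$, Lemma~\ref{lem:select} gives an analytically measurable map $\rho_{k,\delta}:\Gamma^k\to\Theta$ that sends $(\gamma_1,\dots,\gamma_k)$ to some $\theta$ with $\max_iF(\theta,\gamma_i)<v-\delta$, whenever such a $\theta$ exists. The map $(t_1,\dots,t_k)\mapsto\rho_{k,\delta}(g(t_1),\dots,g(t_k))$ is Baire measurable on $T^k\cong T$. Therefore
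\[
N_{k,\delta}:=\Big\{(t_1,\dots,t_k,t):F\big(\rho_{k,\delta}(g(t_1),\dots,g(t_k)),\,g(t)\big)<v\Big\}
\]
is meager in $T^{k+1}$. By Lemma~\ref{lem:baire}(ii) and (iii), there is a Cantor set $K\subset T$ on which $g$ is continuous and which has no tuple of distinct points in any $N_{k,\delta}$.

\emph{Step 3: mixing.} Fix $\theta\in\Theta$ and a rational $\delta>0$. We claim that $J:=\{t\in K:F(\theta,g(t))<v-\delta\}$ is finite. Let $t_0,t_1,\dots,t_n$ be distinct points of $J$. For $I\subset\{1,\dots,n\}$, apply $\rho_{|I|+1,\delta}$ to $(g(t_i))_{i\in I\cup\{0\}}$ and call the result $\theta_I$. Since $\theta$ is an admissible choice for this selector, $F(\theta_I,g(t_i))<v-\delta$ for $i\in I$. By the choice of $K$, $F(\theta_I,g(t_j))\geq v$ for $j\in\{1,\dots,n\}\setminus I$. Thus $g(t_1),\dots,g(t_n)$ are shattered at levels $(v-\delta,v)$. This bounds $n$ and proves the claim.

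So, for every $\theta$, the set $\{t\in K:F(\theta,g(t))<v\}$ is countable. Let $\pi$ be an atomless probability on $K$ and put $\bar\gamma:=\int g\,d\pi\in\Gamma$. Then $F(\theta,\bar\gamma)\geq v$ for every $\theta\in\Theta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:defect}}

\begin{proof}
(i) For $0<t\leq\mu(\{\theta\})$, Proposition~\ref{prop:dro} gives
\[
t\,l(\theta,\QQ_j)=l(\mu,\QQ_j)-l(\mu-t\delta_\theta,\QQ_j)\geq l(\mu,\QQ_j)-\radv(\mu-t\delta_\theta).
\]
Divide by $t$, let $j\to\infty$, and then let $t\downarrow0$. For a best response, use a constant sequence.

(ii) We discard a Borel null set of points $z$. We may then assume that $\risk_z(\mu)$ and the countably many functions $\risk_z(\mu-t\delta_\theta)$, with $\theta$ an atom and $t=\mu(\{\theta\})/k$, are finite and Borel in $z$. By convexity, the nonnegative quotients $(\risk_z(\mu)-\risk_z(\mu-t\delta_\theta))/t$ increase to $m_{\mu,z}(\theta)$ as $t\downarrow0$. Thus $m_{\mu,z}(\theta)$ is Borel in $z$, and monotone convergence gives $m_\mu(\theta)=\EE_{z\sim\PP}[m_{\mu,z}(\theta)]$.

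By Lemma~\ref{lem:select}, $\Delta_z(\mu)$ agrees almost everywhere with a Borel function, and we may assume that its integral is finite. For $\delta>0$, the same lemma gives a Borel kernel $\kappa$ such that, almost everywhere, $\kappa(z)\in\Prob(U(z))$ and
\[
l(\theta,\kappa(z))\geq m_{\mu,z}(\theta)-\Delta_z(\mu)-\delta\quad\text{for all atoms }\theta .
\]
Integrate in $z$ and let $\delta\to0$.

(iii) The regularizer adds $\int c\,d\lambda$ to $\radv(\lambda)$. It therefore adds $c(\theta)$ to both $m_\mu(\theta)$ and $l(\theta,\QQ)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of~\eqref{eq:upper}]
By weak duality and Proposition~\ref{prop:defect}(ii), only $\vfin-\D\leq\Delta$ needs a proof, and we may assume $\Delta<\infty$. Put $v:=\vfin$. Fix $\delta>0$ and a nonempty countable set $\{\theta_n:n\in I\}$ of distinct classifiers. By countable reducibility, it suffices to find $\bar\gamma\in\Gamma$ with
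\begin{equation}
\label{eq:goal}
f(\theta_n,\bar\gamma)\geq v-\Delta-2\delta\quad\text{for all }n\in I .
\end{equation}

Let $\ell^1_+$ be the complete metric space of nonnegative summable families indexed by $I$, with norm $|\cdot|$ and unit vectors $e_n$. Put $a_n:=\radv(\theta_n)<\infty$ and
\[
H(\lambda):=\radv\Big(\sum_n\lambda_n\delta_{\theta_n}\Big)=\sup_{\gamma\in\Gamma}\sum_n\lambda_nf(\theta_n,\gamma)\in[0,\infty].
\]
The function $H$ is convex, positively homogeneous, nondecreasing, and lower semi-continuous for coordinatewise convergence. It satisfies $H(\lambda+\lambda')\leq H(\lambda)+\sum_na_n\lambda'_n$. We also have $H(\lambda)\geq v|\lambda|$: this holds for finitely supported $\lambda$ by the definition of $\vfin$, and in general by monotonicity.

\emph{Step 1: choice of the weights.} Choose $b_n>0$ with $\sum_nb_n(1+a_n)\leq1$. Let $\xi=(\xi_n)$ have independent coordinates, with $\xi_n$ uniform on $(0,b_n)$. Define
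\[
G(\lambda):=\EE[H(\lambda+\xi)]-v|\lambda| .
\]
Then $G\geq0$, $G(0)\leq1$, and $G$ is lower semi-continuous on $\ell^1_+$ by Fatou's lemma. Let $\lambda$ be the point given by Lemma~\ref{lem:ekeland}. As $G(\lambda)<\infty$, we have $H(\lambda)<\infty$, and so $H(\lambda+\xi)\leq H(\lambda)+1<\infty$ for every $\xi$. Comparing $\lambda$ with $\lambda+te_n$ yields
\[
\EE\left[\frac{H(\lambda+\xi+te_n)-H(\lambda+\xi)}{t}\right]\geq v-\delta\qquad(t>0,\ n\in I).
\]
The quotients lie in $[0,a_n]$. Write $\partial_n^+$ and $\partial_n^-$ for the right and left derivatives in the $n$-th coordinate. Dominated convergence gives $\EE[\partial_n^+H(\lambda+\xi)]\geq v-\delta$.

\emph{Step 2: the two derivatives agree.} Both $\partial_n^\pm H(\lambda+\xi)$ are Borel in $\xi$, as limits of difference quotients. When the other coordinates are fixed, they differ for at most countably many values of $\xi_n$, by convexity. By Fubini's theorem they are almost surely equal, so
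\begin{equation}
\label{eq:left}
\EE[\partial_n^-H(\lambda+\xi)]\geq v-\delta\quad\text{for all }n\in I .
\end{equation}

\emph{Step 3: the attack.} Let $\mu_\xi\in\mathcal C$ be the mixture with weights $(\lambda+\xi)/|\lambda+\xi|$. Every $\theta_n$ is an atom of $\mu_\xi$, and homogeneity gives $m_{\mu_\xi}(\theta_n)=\partial_n^-H(\lambda+\xi)$. By the definition of $\Delta$, the Borel set
\[
\big\{(\xi,\gamma):f(\theta_n,\gamma)\geq\partial_n^-H(\lambda+\xi)-\Delta-\delta\ \text{ for all }n\in I\big\}
\]
has a nonempty section at every $\xi$. Lemma~\ref{lem:select} gives a Borel map $\xi\mapsto\gamma_\xi$ that almost surely selects from it. By~\eqref{eq:left}, the mixture $\bar\gamma:=\EE[\gamma_\xi]$ satisfies~\eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:exact}]
By Theorem~\ref{thm:reduce} and Proposition~\ref{prop:defect}(iii), each regularized game is countably reducible and has defect $\Delta$. Hence $\vrand^c-\D^c\leq\Delta$.

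Conversely, let $\mu\in\mathcal C$ satisfy $\Delta(\mu)>0$. Put $c(\theta):=M-m_\mu(\theta)$ on the atoms of $\mu$, and $c(\theta):=M$ elsewhere. This is a regularizer. Take $\QQ_j\in\A(\PP)$ with $l(\mu,\QQ_j)\to\radv(\mu)$. By Proposition~\ref{prop:defect}(i) and $l\geq0$, we have $\liminf_j l(\theta,\QQ_j)+c(\theta)\geq M$ for every $\theta\in\Theta$. By Fatou's lemma, every mixture has regularized adversarial risk at least $M$, so $\vrand^c\geq M$. On the other hand, restricting the dual infimum to the atoms of $\mu$ gives
\[
\D^c\leq M-\inf_{\QQ\in\A(\PP)}\ \sup_{\theta:\,\mu(\{\theta\})>0}\big(m_\mu(\theta)-l(\theta,\QQ)\big)=M-\Delta(\mu),
\]
where the equality uses $\Delta(\mu)>0$. Thus $\vrand^c-\D^c\geq\Delta(\mu)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:nash}}

We use the following result of Holzman~\cite[Theorem~3.1]{holzman}. Suppose that a $\{0,1\}$-valued zero-sum game has no infinite subgame with payoff $\mathbf 1_{j\geq i}$, where $j\in\NN$ is the move of the maximizer. Then all its subgames have a value in countably supported mixed strategies.

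\begin{proof}
By Theorem~\ref{thm:main}, it suffices to show $\Delta=0$. In cases (i) and (ii) this follows from Proposition~\ref{prop:defect}, whose item (i) is applied to $\PP$ and to $\delta_z$ respectively.

In case (iii), fix $\mu\in\mathcal C$ and a point $z$ at which the hypothesis holds. Choose $w_j\in U(z)$ with $l(\mu,w_j)\to\risk_z(\mu)$. After extraction, $l(\theta,w_j)$ converges for every atom $\theta$. Let $\Theta_1$ be the set of atoms where the limit is $1$. Proposition~\ref{prop:defect}(i) gives $m_{\mu,z}\leq\mathbf 1_{\Theta_1}$, so $\Delta_z(\mu)=0$ if $\Theta_1$ is empty. Otherwise, the subgame on $\Theta_1\times\{w_j:j\in\NN\}$ has upper value $1$ by dominated convergence. For each $\delta>0$, Holzman's theorem gives $q\in\Prob(U(z))$ with $l(\cdot,q)\geq1-\delta$ on $\Theta_1$. Again $\Delta_z(\mu)=0$, and Proposition~\ref{prop:defect}(ii) concludes.
\end{proof}

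\subsection{Proof of Theorem~\ref{thm:attain}}

\begin{proof}
Let $\mu\in\mathcal C$. Apply the limit property to the atoms of $\mu$ and to a maximizing sequence for $\risk_z(\mu)$. With Proposition~\ref{prop:defect}(i), this gives $\Delta_z(\mu)=0$ almost everywhere. Theorem~\ref{thm:main} then yields $\D=\vrand=\vfin$.

Fix a countable subclass $\{\theta_n\}$. Take attack kernels $\kappa_j$ with $\EE_{z\sim\PP}[l(\theta,\kappa_j(z))]\geq\D-1/j$ for all $\theta$. The functions
\[
(n,z)\longmapsto\frac{l(\theta_n,\kappa_j(z))}{1+\risk_z(\theta_n)}
\]
form a bounded sequence in $L^2\big((\sum_n2^{-n}\delta_n)\otimes\PP\big)$. By weak compactness and Mazur's lemma, we may replace each $\kappa_j$ by a finite convex combination of $\{\kappa_i:i\geq j\}$ so that these functions converge in $L^2$. After extraction, they converge almost everywhere.

Put $p_n(z):=\liminf_jl(\theta_n,\kappa_j(z))$. Dominated convergence, with the bound $\risk_z(\theta_n)$, gives $\EE_{z\sim\PP}[p_n(z)]\geq\D$. The limit property and Lemma~\ref{lem:select} provide an attack kernel $\kappa$ with $l(\theta_n,\kappa(z))\geq p_n(z)$ for all $n$, almost everywhere. This attack has risk at least $\D$ on the subclass. By countable reducibility, some $\QQ^*\in\A(\PP)$ has $l(\cdot,\QQ^*)\geq\D$ on $\Theta$.

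Suppose that $\Theta$ is compact and each $l(\cdot,z)$ is lower semi-continuous. By Fatou's lemma and the portmanteau theorem, each map $\mu\mapsto l(\mu,\QQ)$ is lower semi-continuous. Their supremum $\radv$ therefore has a minimizer $\mu^*$ on the compact set $\Prob(\Theta)$, and $(\mu^*,\QQ^*)$ is a Nash equilibrium.

For the converse, given $(q_j)$, put $c(\theta):=M-\liminf_jl(\theta,q_j)$. Fatou's lemma gives $\vrand^c\geq M$ for $\PP=\delta_z$. An optimal attack $q$ then satisfies $l(\theta,q)+c(\theta)\geq M$ for all $\theta$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:shift}}

The first step smooths the loss by input noise, as in randomized smoothing~\cite{cohen}. The last step is the porosity argument used in~\cite{pydi}.

\begin{proof}
\emph{Step 1: smoothing.} Let $0<r<\varepsilon$, and let $u$ be uniform on the ball of radius $\varepsilon-r$. The loss $\tilde l(\theta,(x,y)):=\EE_u[l(\theta,(x+u,y))]$ is bounded and Borel. It is continuous in $x$, as the convolution of a bounded function with an integrable one. By Theorem~\ref{thm:reduce}(b) and Corollary~\ref{cor:nash}(ii), its game at radius $r$ has a value $\tilde v$.

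Adding the independent noise $u$ to an attack $\QQ$ of radius $r$ gives an attack $\QQ'$ of radius $\varepsilon$ with $l(\cdot,\QQ')=\tilde l(\cdot,\QQ)$. Hence $\D^\varepsilon\geq\tilde v$. If $\theta\sim\mu$, the law $\mu'$ of $\theta_u$ satisfies $l(\mu',\cdot)=\tilde l(\mu,\cdot)$. Hence $\tilde v\geq\vrand^r$. This proves the stated inequalities. The gap can thus be positive only at a jump of the monotone function $\varepsilon\mapsto\vrand^\varepsilon$, and there are at most countably many jumps.

\emph{Step 2: reduction to shells.} Let $\PP_\X$ be the law of the input and assume that it has a density. Put
\[
\omega(r):=\sup_{C}\ \PP_\X\big(r\leq d(\cdot,C)\leq\varepsilon\big),
\]
where $C$ ranges over the nonempty subsets of $\RR^d$. If $\risk^r_{(x,y)}(\mu)\leq t<\risk^\varepsilon_{(x,y)}(\mu)$, then $C=\{x':l(\mu,(x',y))>t\}$ is nonempty and $r\leq d(x,C)\leq\varepsilon$. Integrating over $t\in[0,M]$ and summing over the labels gives $\radv^\varepsilon(\mu)-\radv^r(\mu)\leq M|\Y|\,\omega(r)$ for all $\mu$. It remains to show that $\omega(r)\to0$ as $r\uparrow\varepsilon$.

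\emph{Step 3: thin shells have small mass.} Otherwise, there are $s>0$, radii $r_j\uparrow\varepsilon$ and sets $C_j$ whose shells $\{r_j\leq d(\cdot,C_j)\leq\varepsilon\}$ have mass at least $s$. All these shells meet a fixed ball of mass greater than $1-s$. So the $1$-Lipschitz functions $d(\cdot,C_j)$ are locally bounded, uniformly in $j$, and a subsequence converges locally uniformly to some $\varphi$. A point that lies in infinitely many shells of this subsequence has $\varphi=\varepsilon$. Hence $\PP_\X(\varphi=\varepsilon)\geq s$.

Let $\varphi(x)=\varepsilon$. Nearest points to $x$ in the closures of the $C_j$ accumulate at a point $a$ with $\varphi(a)=0$ and $\|x-a\|=\varepsilon$. Thus $\varphi<\varepsilon$ on the open ball $B(a,\varepsilon)$. For $0<t<\varepsilon$, the open ball of radius $t$ centered at $x+t(a-x)/\varepsilon$ lies in both $B(a,\varepsilon)$ and $B(x,2t)$. So $x$ is not a Lebesgue density point of $\{\varphi=\varepsilon\}$. This set is therefore Lebesgue null, a contradiction.
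\end{proof}

\section{Additional Results}
\label{app:examples}

In the three examples below, $\PP$ is a Dirac mass and we omit its label.

\subsection{Countable Reducibility Cannot Be Dropped}

Let $\X=\Theta=\NN^\NN$ and allow every perturbation. Put $l(\theta,x)=1$ if $x(n)>\theta(n)$ for all large $n$, and $l(\theta,x)=0$ otherwise. Given $\mu$, choose $x(n)$ with $\mu\{\theta:\theta(n)\geq x(n)\}\leq2^{-n}$. By the Borel--Cantelli lemma, $l(\mu,x)=1$. So best responses exist, $\Delta=0$ and $\vrand=1$. Given $\QQ$, choose $\theta(n)$ with $\QQ\{x:x(n)>\theta(n)\}\leq2^{-n}$. Then $l(\theta,\QQ)=0$, so $\D=0$.

\subsection{Best Responses Without an Optimal Attack}

Let $\X=[0,1]$ and $\Theta=\{1,2\}$, and allow every perturbation. Let the two losses be $(2+x-x^2,\ 2-x-x^2)$ at $x>0$, and $(1,3)$ at $x=0$. The mixture with weights $(1\pm s)/2$ has loss $2+sx-x^2$ at $x>0$, and $2-s$ at $0$. A best response is $x=s/2$ if $s>0$, and $x=0$ otherwise. Hence $\vrand=2$, and $\D=2$ by Corollary~\ref{cor:nash}. An optimal attack would make the sum of the two risks at least $4$, which forces $x=0$ almost surely. But the first classifier then has risk $1$. So the dual supremum is not attained, and Corollary~\ref{cor:nash} covers games for which no topology makes $\A(\PP)$ compact and all risks upper semi-continuous.

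\subsection{An Exceptional Radius}

Let $\X=\RR$ and $\varepsilon=1$, put the data at $0$ with label $+1$, and use the $0/1$ loss. For $n\geq2$ and $t\in\RR$, let the classifier $(n,t)$ predict $+1$ exactly on $t+([-1,0]\cup[1/n,1])$. This class is shift-invariant. For any attack, $l((n,0),\QQ)=\QQ((0,1/n))\to0$, so $\D^1=0$. Now let $\QQ_j$ be uniform on $\{-1,1/j,1\}$. The classifier $(n,t)$ errs at $-1$ if $t>0$, at $1$ if $t<0$, and at $1/j$ for all $j>n$ if $t=0$. Fatou's lemma gives $\vrand^1\geq1/3$.

\end{document}
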